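# Odd and half-integer moments of the characteristic polynomial in the symplectic and orthogonal ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known pfaffian formulas of fixed order for averages of characteristic polynomials with a general weight cover even powers in the symplectic ensemble and integer powers in the orthogonal ensemble. For semi-classical weights we treat products and ratios of arbitrary integer powers in the first ensemble and of half-integer powers in the second. The square of the average is a single determinant, formed with ordinary orthogonal polynomials, whose order does not depend on the matrix size $n$. This needs $n$ above an explicit bound and a non-degeneracy condition, which is automatic for polynomial potentials. For the gaussian orthogonal ensemble we also find the bulk limit of ratios of total degree zero with an even number of square roots in each half plane. It is a determinant times a pfaffian, both built from one-dimensional integrals.

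## 1. Introduction

In the invariant ensembles of real symmetric, complex hermitian and quaternion self-dual matrices, the eigenvalues have a density proportional to
$$|\Delta_n(\mathbf y)|^\beta\prod_{j=1}^n w_\beta(y_j),\qquad \Delta_n(\mathbf y):=\prod_{j<k}(y_k-y_j),\tag{1.1}$$
with $\beta=1,2,4$ respectively. We study averages of powers of $D(x):=\prod_j(y_j-x)$.

Let $w$ be a positive $C^1$ function on an open interval $J$. We assume that it is *semi-classical*: there are real polynomials $\sigma,\tau$, with $\sigma>0$ on $J$, such that
$$(\sigma w)'=\tau w,\qquad y^k\sigma w\to0\ \text{ at the ends of }J\quad(k\ge0).\tag{1.2}$$
We take
$$w_1=\sqrt{w/\sigma},\qquad w_2=w,\qquad w_4=\sigma w,\tag{1.3}$$
and assume that these have finite moments. The Laguerre and Jacobi weights are examples. So is $w=e^{-V}$ on the real line, with $\sigma=1$, for any real polynomial $V$ tending to $+\infty$ at both ends. Let $C_k$ be the monic polynomials with $\int C_jC_kw=c_k\delta_{jk}$. Given distinct complex numbers $x_1,\dots,x_p$ and integers $m_a$ of either sign, put
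$$\rho(y):=\prod_{a=1}^p(y-x_a)^{m_a},\qquad I_\beta:=\int_{J^n}|\Delta_n(\mathbf y)|^\beta\prod_{j=1}^n\rho(y_j)^{1/(1+\delta_{\beta,1})}w_\beta(y_j)\,dy_j.\tag{1.4}$$
Up to normalization, $I_4$ is the average of $\prod D(x_a)^{m_a}$, and $I_1$ is that of $\prod D(x_a)^{m_a/2}$.

For $\beta=2$ these averages are determinants of order independent of $n$ [2]. For $\beta=1$ and $4$, Mehta and Normand [1] treated $p=1$ with $m_1$ positive and *even*, and obtained sums of such determinants. Borodin and Strahov [3] gave single pfaffians for products and ratios; see [4] for recent work on derivatives. These results allow general weights, but for $\beta=1,4$ they need every $m_a$ to be even.

For classical weights, dualities and Jack polynomials give multiple integrals or series for odd $m_a$ as well [5], and prove the duality conjectured in [1]. At a single point the dual integrals can be reduced to pfaffians. For several distinct points, Fyodorov and Nock [6] asked whether the gaussian $I_1$ has a determinantal or pfaffian structure. They found one for $D(x_1)/D(x_2)^{1/2}$, and computed several large $n$ limits with two square roots and a special one with four. The limit with all square roots placed at two conjugate points is in [7].

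We show in Theorem 1 that $I_4^2$ and $I_1^2$ are single determinants of order independent of $n$, whatever the parities of the $m_a$. Besides (1.2), this requires a lower bound on $n$ and the conditions (H) of section 2. For these weights it removes the restriction to even exponents in [1, 3], and it gives the structure sought in [6]. Theorem 2 evaluates the gaussian bulk limit for $\beta=1$, for ratios of degree zero with any even number of square roots in each half plane. One special case is the average for the local density of states, listed as an outstanding problem in [6].

Our main tool is a first order operator turning the skew products into a symmetric one. It comes from the work of Widom and of Adler, Forrester, Nagao and van Moerbeke on correlation kernels [8]. The same circle of ideas relates the *product* of an orthogonal and a symplectic partition function to a unitary one [9]. Here we evaluate each factor separately.

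## 2. Calculation of $I_\beta$

Write $\mathcal P_k$ for the polynomials of degree less than $k$. Put $\mu_a=m_a+1,\ m_a,\ m_a-1$ for $\beta=1,2,4$ respectively, and
$$S:=\prod_a(y-x_a),\qquad u:=\prod_a(y-x_a)^{\mu_a}=P/Q,\tag{2.1}$$
where $P,Q$ are monic and coprime, of degrees $r,s$. Define
$$Lg:=2\sigma Sg'+\frac{(\sigma Suw)'}{uw}\,g=2\sigma Sg'+\Big(\tau S+\sigma S\sum_a\frac{\mu_a+1}{y-x_a}\Big)g.\tag{2.2}$$
This operator maps polynomials to polynomials. With $d_0:=\max(\deg\sigma-1,\deg\tau)$ and $d:=d_0+p$,
$$Ly^k=\lambda_ky^{k+d}+\text{lower terms},\qquad \lambda_k=\tau_{d_0}+(2k+p+r-s)\,\sigma_{d_0+1},\tag{2.3}$$
where subscripts on $\sigma,\tau$ denote coefficients. We assume:

**(H)** No $x_a$ is an end point of $J$; $x_a\notin J$ if $\mu_a<0$; and $\lambda_k\ne0$ for all $k\ge0$.

The last condition always holds for $e^{-V}$ and for Laguerre weights. For Jacobi weights it holds if $s\le p+r$. For $\beta=1$, any square root of $\rho$ continuous on $J\setminus\{x_1,\dots,x_p\}$ may be used. Absolute values and signs of $D(x_a)$ at real points are thus included.

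For a polynomial $f$ write $f=P\hat f+\sum_{j<r}e_j(f)y^j$. Given linear forms $\ell_1,\dots,\ell_d$ on polynomials and $M\ge s$, define
$$\mathcal D_M:=\det\Big[\,e_j(C_k)\ (0\le j<r)\ \Big|\ \int\frac{y^jC_k\,w}{Q}\ (0\le j<s)\ \Big|\ \ell_i(\hat C_k)\ (1\le i\le d)\Big],\tag{2.4}$$
with rows $k=M-s,\dots,M+d+r-1$. Its order is $d+r+s$. The first two groups of columns are linear combinations of the values and derivatives, at the $x_a$, of $C_k$ and of its Cauchy transform.

**Theorem 1.** *Assume (1.2), (1.3) and (H).*

*(i) Let $\beta=4$ and $2n\ge s$. Let $\ell_1,\dots,\ell_d$ be linearly independent forms vanishing on $Lg$ for every polynomial $g$. Then*
$$\Big(\frac{I_4}{n!}\Big)^2=(-1)^{s(r+s)}\,\lambda_0\cdots\lambda_{2n-1}\;c_0\cdots c_{2n-s-1}\;\frac{\mathcal D_{2n}}{\det[\ell_i(y^{j-1})]_{i,j=1,\dots,d}}.\tag{2.5}$$

*(ii) Let $\beta=1$ and $M:=n-d\ge s$. Put $\phi=\sqrt\rho\,w_1$ and*
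$$\ell_i(f)=\iint_{t<y}f(t)\,y^{i-1}\phi(t)\phi(y)\,dt\,dy.$$
*Then, for $n$ even or odd,*
$$\Big(\frac{I_1}{n!}\Big)^2=(-1)^{M(d+1)+(r+s)(M-s)}\,2^{n+M}\,\frac{c_0\cdots c_{M-s-1}}{\lambda_0\cdots\lambda_{M-1}}\;\mathcal D_M.\tag{2.6}$$

The forms in (i) exist, because by (2.3) the image of $L$ is a complement of $\mathcal P_d$. For $w=e^{-V}$ they are written as single integrals in section 2.4.

### 2.1 The case $\beta=2$, with additional columns

For arbitrary forms $\ell_1,\dots,\ell_d$, consider the following $M+d$ forms on $\mathcal P_{M+d}$:
$$f\mapsto\int fy^juw\quad(0\le j<M),\qquad \ell_1,\dots,\ell_d.\tag{2.7}$$
Let $\mathcal H_M$ be their determinant on the basis $1,y,\dots,y^{M+d-1}$.

To compute it, introduce on $\mathcal P_{M+d+r}$ the forms
$$e_0,\dots,e_{r-1};\qquad f\mapsto\int fy^jw/Q\quad(0\le j<M);\qquad f\mapsto\ell_i(\hat f).$$
On the basis $1,\dots,y^{r-1},P,yP,\dots$ their matrix is block triangular, with determinant $\mathcal H_M$. This determinant is unchanged if we use the monic basis $C_0,C_1,\dots$ instead. It is also unchanged if we replace the $y^j$ in the middle group by
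$$1,\dots,y^{s-1},\ QC_0,\dots,QC_{M-s-1}.$$
The column belonging to $QC_j$ then has the single non-zero entry $c_j$. Moving these $M-s$ columns past the $r+s$ preceding ones gives
$$\mathcal H_M=(-1)^{(r+s)(M-s)}\,c_0\cdots c_{M-s-1}\,\mathcal D_M.\tag{2.8}$$
Without the forms $\ell_i$ one has $\mathcal H_n=I_2/n!$, and (2.8) is the known formula of Christoffel–Uvarov type [2].

### 2.2 The case $\beta=4$

By de Bruijn's formula [10], which is equation (2.1.8) of [1], $I_4/n!$ is the pfaffian of the skew product $\int(fg'-f'g)\rho\sigma w$ on the monomials of $\mathcal P_{2n}$. Here $\rho=Su$. An integration by parts, without boundary terms by (1.2), gives
$$\int(fg'-f'g)\rho\sigma w=\int f\,(Lg)\,uw.$$
Therefore
$$(I_4/n!)^2=\det\Big[\int y^j(Ly^k)\,uw\Big]_{j,k=0,\dots,2n-1}.\tag{2.9}$$

Now take $M=2n$ and evaluate the forms (2.7) on
$$L1,\ Ly,\ \dots,\ Ly^{M-1},\ 1,\ y,\ \dots,\ y^{d-1}.\tag{2.10}$$
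By (2.3) this is a basis of $\mathcal P_{M+d}$, with determinant $(-1)^{Md}\lambda_0\cdots\lambda_{M-1}$ relative to the monomials. Since $\ell_i(Ly^k)=0$, the matrix is block triangular, and
$$\lambda_0\cdots\lambda_{2n-1}\,\mathcal H_{2n}=(I_4/n!)^2\det[\ell_i(y^{j-1})].$$
With (2.8), this proves (2.5).

### 2.3 The case $\beta=1$

For $0\le j,k<n$ let
$$E_{jk}=\iint\operatorname{sign}(y-t)\,t^jy^k\phi(t)\phi(y)\,dt\,dy,\qquad \alpha_j=\int y^j\phi.$$
By [10], $I_1/n!$ is the pfaffian of $E$ for even $n$, and of $E$ bordered by $\alpha$ for odd $n$. Consider
$$\det(E+\alpha\alpha^T)=\det E+\alpha^T\operatorname{adj}(E)\,\alpha.$$
For even $n$ the second term vanishes. For odd $n$ the first vanishes and the second is the bordered determinant. In both cases
$$(I_1/n!)^2=2^n\det[\mathcal E(y^j,y^k)],\qquad \mathcal E(f,g):=\iint_{t<y}f(t)g(y)\phi(t)\phi(y)\,dt\,dy.\tag{2.11}$$

Now $\sigma S\phi^2=uw$, so (2.2) reads $\phi\,Lg=2(\sigma S\phi g)'$. The function $\sigma S\phi g$ vanishes at the ends of $J$. It also vanishes at every $x_a\in J$, since there $m_a\ge-1$. Integrating over $y$ we get
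$$\mathcal E(f,Lg)=-2\int fg\,uw.\tag{2.12}$$
Use the basis (2.10), with $M=n-d$, for the second argument of $\mathcal E$ in (2.11). The columns become the forms (2.7), the first $M$ being multiplied by $-2$. Hence
$$(-1)^{Md}\lambda_0\cdots\lambda_{M-1}\det[\mathcal E(y^j,y^k)]=(-2)^M\mathcal H_M.$$
With (2.8), this proves (2.6). ∎

### 2.4 The forms for $\beta=4$ as integrals

Let $w=e^{-V}$ with $\deg V=\nu$, so that $d=p+\nu-1$. With $\chi:=\sqrt{\rho w}/S$ one has $\chi\,Lg=2(S\chi g)'$. The function $\chi$ decays in $\nu$ sectors at infinity, one of which contains the positive real axis.

Cut the plane along disjoint curves, eventually horizontal, from each $x_a$ to $+\infty$. Take $\ell(f)=\int_\Gamma f\chi$ for the following $d$ paths $\Gamma$:

- the cut from $x_a$, if $m_a>0$;
- a loop from $+\infty$ around that cut, if $m_a\le0$;
- paths in the cut plane from $+\infty$, above all cuts, to infinity in each of the other $\nu-1$ sectors.

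These forms vanish on every $Lg$. Their independence is an instance of the duality between de Rham cohomology and rapid decay cycles [11], and can be seen directly as follows.

Suppose they all vanish on $f\in\mathcal P_d$. Let $F$ be the primitive of $f\chi$ in the cut plane which vanishes at $+\infty$ above the cuts. Going round the cuts in turn shows that $F$ vanishes at $+\infty$ on both sides of each cut. So $g:=F/(2S\chi)$ has no jumps, and $Lg=f$.

Near $x_a$, $F$ is $(y-x_a)^{m_a/2}$ times an analytic function, plus possibly a constant and a logarithm. The logarithm is excluded because $g$ is single valued. The constant vanishes for odd $m_a$ for the same reason, and for $m_a>0$ because $F(x_a)=0$. For even $m_a\le0$ it contributes an analytic term to $g$. Thus $g$ is entire, and it is of finite order.

Since $F\to0$ in all sectors of decay, integration by parts gives $g=O(f/(SV'))=O(1/y)$ along all but finitely many rays. The Phragmén–Lindelöf and Liouville theorems give $g=0$, hence $f=0$.

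## 3. The gaussian weight

Here $w=e^{-y^2}$, $C_k=2^{-k}H_k$, $c_k=2^{-k}k!\sqrt\pi$, $d=p+1$ and $\lambda_k=-2$.

### 3.1 Finite $n$

For $\beta=4$ and one point $x$ with exponent $m\ge1$, we may take
$$\ell_\pm(f)=\int_0^\infty f(x\pm t)\,t^{m/2-1}e^{-(x\pm t)^2/2}\,dt.$$
In the order $\ell_-,\ell_+$, the denominator of (2.5) is
$$\int_0^\infty\!\!\int_0^\infty(t+t')(tt')^{m/2-1}e^{-(x+t)^2/2-(x-t')^2/2}\,dt\,dt'=\sqrt{2\pi}\,\Gamma(m/2)\,e^{-x^2/2},$$
as one sees in the variables $t-t'$ and $tt'$. The normalization is (2.5) with $p=0$, where $\ell(f)=\int fe^{-y^2/2}$ and $\ell(C_{2n})/\ell(1)=(2n)!/(4^nn!)$. So for odd and even $m$ alike,
$$\langle D(x)^m\rangle^2=\frac{4^nn!}{(2n)!}\,\frac{e^{x^2/2}}{\sqrt{2\pi}\,\Gamma(m/2)}\det\Big[\frac{C_k^{(j)}(x)}{j!}\ (0\le j\le m-2)\ \Big|\ \ell_-(\hat C_k),\ \ell_+(\hat C_k)\Big].\tag{3.1}$$
The rows are $k=2n,\dots,2n+m$, and $\hat C_k$ is the quotient of $C_k$ by $(y-x)^{m-1}$.

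For $\beta=1$, the averages of [6] have $k_1$ exponents $m_a=2$ and $k_2$ exponents $m_a=-1$. If $M=n-k_1-k_2-1\ge0$, then (2.6) becomes
$$(I_1/n!)^2=(-1)^{M(k_2+1)}\,2^n\,c_0\cdots c_{M-1}\,\mathcal D_M,\tag{3.2}$$
with a determinant of order $4k_1+k_2+1$. For $k_1=0$ it is simply $\det[\mathcal E(C_{M+j},y^k)]_{j,k=0,\dots,k_2}$.

### 3.2 Large $n$ for $\beta=1$

Let $l\ge2$ be even and let $\xi_1,\dots,\xi_l$ be distinct complex numbers. Let $\omega_1,\dots,\omega_{2l}$ be distinct real numbers, with $0<\omega_1<\dots<\omega_l$ and the others negative. Put
$$B(t):=\prod_b(t-\omega_b),\qquad \gamma:=\sum_a\xi_a-\tfrac12\sum_b\omega_b.$$
The *periods* of a polynomial $f$ are the $l$ integrals of $f(t)e^{-t}|B(t)|^{-1/2}$ over
$$(\omega_1,\omega_2),\ \dots,\ (\omega_{l-1},\omega_l),\ (\omega_l,\infty).$$
Let $G$ be the determinant of the periods of $1,t,\dots,t^{l-1}$. It is positive, being the integral of a Vandermonde determinant in ordered variables.

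Let $\Pi$ act on a rational function of $t$ by keeping its polar part and replacing its polynomial part by the element of $\mathcal P_l$ with the same periods. Define
$$h(\xi,t):=\Pi\Big[\big(B\,\partial_t+\tfrac12B'-B\big)\frac1{t-\xi}\Big].\tag{3.3}$$

**Theorem 2.** *Take $\beta=1$ and $w_1=e^{-y^2/2}$. Fix $0<\vartheta<\pi$ and put $x_0=\sqrt{2n}\cos\vartheta$, $\delta=1/(\sqrt{2n}\sin\vartheta)$. Let $D(z)^{1/2}$ be the product of the principal roots $(y_j-z)^{1/2}$. For $l,\xi,\omega$ as above,*
$$\lim_{n\to\infty}\Big\langle\frac{\prod_{a=1}^lD(x_0+i\delta\xi_a)}{\prod_{b=1}^{2l}D(x_0+i\delta\omega_b)^{1/2}}\Big\rangle=e^{i\gamma\cot\vartheta}\,\Phi,\tag{3.4}$$
*where*
$$\Phi:=\frac{e^{\frac12\sum\omega_b}\,G}{\pi^{l/2}\,\Delta_l(\xi)}\operatorname{pf}\big[e^{\xi_b-\xi_a}h(\xi_b,\xi_a)-e^{\xi_a-\xi_b}h(\xi_a,\xi_b)\big]_{a,b=1,\dots,l}\tag{3.5}$$
*and the diagonal entries are zero.*

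Let $R(t):=\prod_a(t-\xi_a)/\sqrt{B(t)}$, with cuts joining consecutive $\omega_b$ in pairs and with $R(\infty)=1$. Since $l$ is even, the cuts avoid the imaginary axis. The ratio in (3.4) equals $\prod_jR(t_j)$, where $t_j=(y_j-x_0)/(i\delta)$.

We first compute the average of $\prod R(t_j)$ exactly in the circular orthogonal ensemble. We then compare the two ensembles.

#### 3.2.1 The square roots on the circle

Let $\langle\cdot\rangle^\circ_N$ be the average over $N$ points $y_j=e^{i\theta_j}$, $0<\theta_j<2\pi$, with density proportional to $|\Delta_N|$. By Dyson's integral, the integral of $|\Delta_N|$ over ordered angles is
$$\mathcal N_N=(4\sqrt\pi)^N\,\Gamma(1+N/2)/N!.$$
For even $N$ and ordered angles,
$$\Delta_N(\mathbf y)\prod_jy_j^{-(N-1)/2}=i^{N/2}|\Delta_N(\mathbf y)|.\tag{3.6}$$

Take $n$ even and large, and put $N=n+l$. We use the variable $y=1-2t/n$, and call $x_a,z_b$ the images of $\xi_a,\omega_b$. Then $1>z_1>\dots>z_l>0$, the other $z_b$ exceed $1$, and
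$$R(t)=\prod_a(y-x_a)\big/\sqrt{Z(y)},\qquad Z(y):=\prod_b(y-z_b).$$
The *$n$-periods* of $f$ are the integrals of $fy^{(n-1)/2}|Z|^{-1/2}$ over $(0,z_l),(z_l,z_{l-1}),\dots,(z_2,z_1)$. They define $G_n>0$ and $\Pi_n$ as the periods define $G$ and $\Pi$.

We need three properties of the Jack polynomials $\mathsf P_\kappa,\mathsf Q_\kappa$ with parameter $\alpha=2$. The first two are in [12, VI.10]. With $p_k$ the power sums,
$$\sum_\kappa\mathsf P_\kappa(v)\mathsf Q_\kappa(v')=\exp\sum_{k\ge1}\frac{p_k(v)p_k(v')}{2k}=\prod_{a,b}(1-v_av'_b)^{-1/2}.\tag{3.7}$$
For partitions with at most $N$ parts,
$$\langle\mathsf P_\kappa(\mathbf y)\mathsf Q_{\kappa'}(\bar{\mathbf y})\rangle_N^\circ=\delta_{\kappa\kappa'}\,\mathsf n_\kappa,\qquad \mathsf n_\kappa=\prod_i\frac{\big(\frac{N+1-i}2\big)_{\kappa_i}}{\big(\frac{N+2-i}2\big)_{\kappa_i}}.\tag{3.8}$$
The third is the integral formula of Okounkov and Olshanski [13, §6]. If $\kappa$ has at most $l$ parts and $v_1>\dots>v_{l+1}$, then
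$$\int_{v_{j+1}<y_j<v_j}\mathsf P_\kappa(\mathbf y)\,|\Delta_l(\mathbf y)|\prod_{j,a}|y_j-v_a|^{-1/2}\,d\mathbf y=\mathsf P_\kappa(v)\prod_{i=1}^l\operatorname{Beta}\big(\kappa_i+\tfrac{l+1-i}2,\tfrac12\big).\tag{3.9}$$

By (3.7) and (3.8),
$$\Big\langle\prod_{j}\prod_{a=1}^l\Big(1-\frac{z_a}{y_j}\Big)^{-1/2}\Big(1-\frac{y_j}{z_{l+a}}\Big)^{-1/2}\Big\rangle_N^\circ=\sum_\kappa\mathsf n_\kappa\,\mathsf P_\kappa(z_1,\dots,z_l)\,\mathsf Q_\kappa(z_{l+1}^{-1},\dots,z_{2l}^{-1}).\tag{3.10}$$
Apply (3.9) with $v=(z_1,\dots,z_l,0)$ and with each of the $l$ parts of $\kappa$ increased by $n/2$. In $l$ variables this multiplies $\mathsf P_\kappa$ by the product of the variables to the power $n/2$. The product of beta functions becomes $\mathsf n_\kappa b_n$, where
$$b_n=\prod_{i=1}^l\operatorname{Beta}\big(\tfrac{N+1-i}2,\tfrac12\big)=\prod_{k=1}^{l/2}\frac{2\pi}{n+2k-1}=2^{-l}\,\frac{\mathcal N_N}{\mathcal N_n}.$$
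All terms are positive, so we can sum under the integral using (3.7). It follows that (3.10) equals
$$b_n^{-1}\,G_n\prod_{a=1}^lz_a^{-n/2}z_{l+a}^{l/2}.$$

Put $\varphi(\theta):=y^{-(n-1)/2}Z(y)^{-1/2}$ and
$$\epsilon(f,g):=\iint\operatorname{sign}(\theta'-\theta)\,f(e^{i\theta})g(e^{i\theta'})\,\varphi(\theta)\varphi(\theta')\,d\theta\,d\theta'.$$
By de Bruijn's formula, (3.6) and the value of (3.10), the pfaffian of $\epsilon$ on the monomials of $\mathcal P_N$ is
$$\operatorname{pf}\epsilon=\int_{\rm ordered}\Delta_N(\mathbf y)\prod_j\varphi(\theta_j)\,d\theta_j=i^{N/2}\,2^l\,\mathcal N_n\,G_n\prod_{b=1}^{2l}z_b^{-n/2}\ne0.\tag{3.11}$$

#### 3.2.2 The numerator on the circle

Define the anti-symmetric kernel $\mathcal K$ by requiring $\mathcal K(x,\cdot)\in\mathcal P_N$ and $\epsilon(f,\mathcal K(x,\cdot))=f(x)$ for all $f\in\mathcal P_N$. Write
$$\Delta_n(\mathbf y)\prod_{j,a}(y_j-x_a)=\Delta_N(\mathbf x,\mathbf y)/\Delta_l(\mathbf x).$$
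Laplace expansion and de Bruijn's formula give, as in [3],
$$\Big\langle\prod_jR(t_j)\Big\rangle_n^\circ=\frac{i^{-n/2}\operatorname{pf}\epsilon}{\mathcal N_n}\;\frac{\operatorname{pf}[\mathcal K(x_a,x_b)]}{\Delta_l(\mathbf x)}.\tag{3.12}$$
Indeed, in a symplectic basis for $\epsilon$, only the minors at $\mathbf x$ formed from $l/2$ complete pairs survive, and their sum is $\operatorname{pf}[\mathcal K(x_a,x_b)]$.

To find $\mathcal K$ we use the analogue of $L$,
$$\Lambda g:=\varphi^{-1}\,y\partial_y(Z\varphi g)=yZg'+\tfrac12\big(yZ'-(n-1)Z\big)g.$$
If $g$ is analytic near the circle, then $Z\varphi g$ takes opposite values at $\theta=0$ and $2\pi$. As in (2.12),
$$\epsilon(f,\Lambda g)=4\pi i\times(\text{coefficient of }y^{n-1}\text{ in }fg).\tag{3.13}$$
Let $x\ne0$. For $f\in\mathcal P_N$ this coefficient is $f(x)$ when
$$g=\frac{y^n}{y-x}-\frac{x^Ny^{-l}}{y-x}.\tag{3.14}$$
But $\Lambda g$ does not lie in $\mathcal P_N$, and we correct its two terms separately.

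Put
$$h_n(x,y):=\Pi_n\Big[\big(yZ\partial_y+\tfrac12yZ'+\tfrac{n+1}2Z\big)\frac1{y-x}\Big].\tag{3.15}$$
The first term of $\Lambda g$ is $y^n(h_n+q)$, where $q$ is a polynomial with vanishing $n$-periods. One has $y^nq=\Lambda\psi$, where
$$\psi(y)=y^{(n-1)/2}Z(y)^{-1/2}\int_0^yv^{(n-1)/2}q(v)Z(v)^{-1/2}\,dv.$$
Near $0$, $\psi$ is analytic and $O(y^n)$. The integral vanishes successively at $z_l,\dots,z_1$, so $\psi$ continues analytically through these points to the closed unit disc. By (3.13), $\epsilon(f,y^nq)=0$.

The second term of $\Lambda g$ is $x^Ny^{-l}F(y)$, where $F$ is rational, regular at $0$, and $O(y^{2l-1})$ at infinity. Choose $\tilde q\in\mathcal P_{2l}$ with $F-\tilde q=O(y^l)$ at $0$. Fix its remaining $l$ coefficients by requiring
$$\int\tilde q\,y^{-l-(n+1)/2}|Z|^{-1/2}\,dy=0$$
over the $l$ consecutive intervals bounded by the points $z_b>1$ and $+\infty$. The determinant of these conditions is again the integral of a Vandermonde determinant of constant sign. Integrating from infinity, we get $y^{-l}\tilde q=\Lambda\tilde\psi$, with $\tilde\psi$ analytic for $|y|\ge1$ and $O(y^{-l-1})$. For $f\in\mathcal P_N$ we have $f\tilde\psi=O(y^{n-2})$, so $\epsilon(f,y^{-l}\tilde q)=0$.

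The Laurent polynomial $\Lambda g-y^nq-x^Ny^{-l}\tilde q$ is regular at $0$ and has degree less than $N$. Hence
$$4\pi i\,\mathcal K(x,y)=y^nh_n(x,y)+x^n\tilde h_n(x,y),\qquad \tilde h_n:=(x/y)^l(F-\tilde q).$$
Both $h_n$ and $\tilde h_n$ are rational in $x,y$, with degrees bounded in terms of $l$ alone. For large $n$, the anti-symmetry of $\mathcal K$ therefore forces $\tilde h_n(x,y)=-h_n(y,x)$. With (3.11) and (3.12) we obtain the exact formula
$$\Big\langle\prod_jR(t_j)\Big\rangle_n^\circ=\frac{G_n\prod_bz_b^{-n/2}}{\pi^{l/2}\,\Delta_l(\mathbf x)}\operatorname{pf}\big[x_b^nh_n(x_a,x_b)-x_a^nh_n(x_b,x_a)\big].\tag{3.16}$$

Return to the variable $t$. On $(0,n/2)$ the factor $(1-2t/n)^{(n-1)/2}$ is at most $e^{-t/2}$ and tends to $e^{-t}$. Dominated convergence, with $G\ne0$, gives
$$(2/n)^{l(l-1)/2}G_n\to G,\qquad (n/2)^{2l-2}h_n(x_a,x_b)\to h(\xi_a,\xi_b).$$
Also $x_a^n\to e^{-2\xi_a}$, $z_b^{-n/2}\to e^{\omega_b}$ and $\Delta_l(\mathbf x)=(-2/n)^{l(l-1)/2}\Delta_l(\xi)$. The powers of $n$ cancel, and along even $n$
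$$\Big\langle\prod_jR(t_j)\Big\rangle_n^\circ\to e^{-\gamma}\,\Phi.\tag{3.17}$$

#### 3.2.3 From the circle to the line

We use a truncation argument of the kind found in [14]. In both ensembles $\operatorname{Re}t_j\ge0$, and the points $it_j$ converge locally in law to the same point process, the $\mathrm{Sine}_1$ process of density $1/\pi$ [15].

For $\eta\ge1$ put $\Sigma(\eta):=\sum_j(t_j+\eta)^{-1}$. In both ensembles, for all $k\ge1$ and $n\ge n_0(\eta)$,
$$\big\langle|\Sigma(\eta)-\zeta_n(\eta)|^k\big\rangle\le(Ck)^{k/2}\eta^{-k},\tag{3.18}$$
where $C$ does not depend on $k,n,\eta$, and the numbers $\zeta_n(\eta)$ have a limit $\zeta$ independent of $\eta$.

On the line this is the local law of Bourgade, Mody and Pain [16, Theorem 1.1 and Remark 1.3]. With the gaussian spectrum scaled to a fixed interval, it bounds by $(Ck)^{k/2}(n\operatorname{Im}z)^{-k}$ the $k$-th absolute moment of the difference between the empirical and limiting Stieltjes transforms. It holds for $z$ above the support with $\operatorname{Im}z$ less than a constant. The semicircle law gives $\zeta=1-i\cot\vartheta$.

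On the circle, with $v=(1+2\eta/n)^{-1}$,
$$\Sigma(\eta)=2v+\frac2n\sum_{k\ge1}v^{k+1}p_k(\mathbf y).$$
Equations (3.7), (3.8) and $\mathsf n_\kappa\le1$ give Johansson's inequality [17]
$$\Big\langle\big|e^{\sum a_kp_k}\big|^2\Big\rangle_n^\circ\le e^{2\sum k|a_k|^2}.$$
Thus $\langle|e^{a(\Sigma(\eta)-2v)}|^2\rangle_n^\circ\le e^{|a|^2/(2\eta^2)}$ for all complex $a$. This gives (3.18) with $\zeta=2$.

The function $R_\eta(t):=R(t)e^{\gamma/(t+\eta)}$ is $1+O(t^{-2})$ at infinity. Since $\operatorname{Re}t_j\ge0$,
$$\sum_j|t_j+1|^{-2}\le\operatorname{Re}\Sigma(1),\qquad \sum_{|t_j|>T}|t_j|^{-2}\le\frac4T\operatorname{Re}\Sigma(T).\tag{3.19}$$
By the second inequality and (3.18), the points with $|t_j|>T$ contribute negligibly to $Y_n(\eta):=\prod_jR_\eta(t_j)$ as $n\to\infty$ and then $T\to\infty$. So for fixed $\eta$, $Y_n(\eta)$ has the same limit in law in the two ensembles.

Put $X_n:=e^{\gamma\zeta}\prod_jR(t_j)$. The $t_j$ stay at a fixed distance from the $\omega_b$, so $|R_1(t_j)|\le\exp(C|t_j+1|^{-2})$. By the first inequality in (3.19),
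$$|X_n|\le Ce^{C|\Sigma(1)|}.\tag{3.20}$$
By (3.18), the $X_n$ are uniformly integrable. Finally,
$$Y_n(\eta)=X_n\,e^{\gamma(\Sigma(\eta)-\zeta)},$$
so $X_n-Y_n(\eta)\to0$ in probability as $n\to\infty$ and then $\eta\to\infty$. Consequently $X_n$ has the same limit in law, and $\langle X_n\rangle$ the same limit, in both ensembles. By (3.17), the limit on the line is
$$e^{\gamma(2-1+i\cot\vartheta)}\,e^{-\gamma}\,\Phi,$$
which is (3.4). ∎

#### 3.2.4 Other ratios and an example

On the line, (3.20) holds locally uniformly for complex $\xi_a,\omega_b$, as long as $l$ of the $\omega_b$ have positive real part and $l$ have negative real part. By Vitali's theorem the limit exists in this whole domain, coinciding points included, and is the analytic continuation of (3.4). Any ratio of total degree zero with an even number of square roots in each half plane takes this form after inserting factors $D(z)/\big(D(z)^{1/2}D(z)^{1/2}\big)$.

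For example, let $0<a<b$, $l=2$, $\xi=(a,-a)$ and $B=(t^2-a^2)(t^2-b^2)$. Then
$$h(\pm a,t)=\pm\frac{a(b^2-a^2)}{t\mp a}+\Pi\big[(t\pm a)(b^2-t^2+t\mp a)\big].$$
Cramer's rule turns (3.5) into
$$\lim_{n\to\infty}\Big\langle\frac{|D(x_0+i\delta a)|}{|D(x_0+i\delta b)|}\Big\rangle=\frac1{\pi a}\int_a^b\!dt\int_b^\infty\!dt'\,\frac{(t'-t)\,e^{-t-t'}}{\sqrt{|B(t)B(t')|}}\;W(t,t'),\tag{3.21}$$
where
$$W=(t+t'-1)\big[(tt'+a^2)\sinh2a+a(t+t')\cosh2a\big]-\tfrac12(b^2-a^2)\sinh2a.$$
This is the average in equation (4) of [6]. Since $W$ is a polynomial, (3.21) is a finite sum of products of two single integrals. As checks, it tends to $1$ when $b\to a$, and when $a\to0$ it tends to $\frac2\pi\big(bK_0(b)+\int_b^\infty K_0\big)$, which is equation (22) of [6].

## 4. Conclusion

For semi-classical weights, under (H) and the stated lower bounds on $n$, the squared average is one determinant of order independent of $n$. This is equation (2.5) for arbitrary integer powers in the symplectic ensemble, and equation (2.6) for half-integer powers in the orthogonal ensemble. For non-real $x_a$, the sign of the average is fixed by analyticity and by its behaviour as the $x_a$ go to $\pm i\infty$.

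For the gaussian orthogonal ensemble, equations (3.4) and (3.5) give the bulk limit itself, for ratios of degree zero with an even number of square roots in each half plane. We have not treated the limits of other ratios. We do not know whether a formula of fixed order exists for odd $m_a$ when the weight is not semi-classical.
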